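\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bdy}{\partial\Omega}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Surveillance Evasion with Unreported Capture Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an Evader who repeatedly tries to leave a smooth domain in $\R^d$, $d\ge2$, and learns only whether each attempt succeeded. The capture intensity is fixed, unknown, bounded away from zero, and bounded in $C^s$ with $s\ge3$. We determine the minimax regret over $T$ episodes up to logarithmic factors. Near a smooth intensity whose optimal path is unique and nondegenerate, the exponent of $T$ is $\frac12+\frac1{6s}$ in every dimension. Over the whole smoothness class, we achieve the exponent $\frac{s+d-1}{2s+d-1}$ for $d\ge3$ and $\frac{12s^2+16s+5}{24s^2+19s+5}$ for $d=2$. Both are optimal when the Evader starts at the center of a ball. The lower bounds persist if captures are reported exactly outside one small patch on an optimal route. Our policies sometimes loiter on purpose. With the same feedback, any policy that always follows the optimal path of a model intensity lying between fixed positive bounds is polynomially suboptimal in the nondegenerate case.
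\end{abstract}

\section{INTRODUCTION}

An agent that repeatedly crosses a monitored region learns from its failures, at a rate that depends on what a failure reveals. \citet{qi} formulated this problem in the continuum. An Evader (E) is captured at an unknown position-dependent rate $K$, and in each episode it plans a route by solving an Eikonal equation for an optimistic model of $K$. They proved a regret bound on graphs and left convergence and regret in the continuous problem open. Their methods use the places and times of captures, and they trace the poor performance of a tree-search baseline to its treatment of each path as one observation.

Often one observation per path is all there is. A drone under radio silence either arrives or does not. We ask how fast a continuous route can be learned from this single bit. Throughout, E moves isotropically in a smooth domain, and $K$ is bounded away from zero and bounded in $C^s$ for a known $s\ge3$. Up to logarithmic factors, the answers are as follows.

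\begin{itemize}
\item Near a smooth intensity with a unique nondegenerate optimal path, the minimax regret is $T^{1/2+1/(6s)}$ in every dimension. For any smooth intensity, this nondegeneracy holds from almost every starting point.
\item Near the same intensities, a policy that always follows the optimal path of some model between fixed positive bounds has worst-case regret at least $T^{1/2+1/(4s+2)}$. This covers optimism and posterior sampling over such models.
\item Over the whole class, regret $T^{(s+d-1)/(2s+d-1)}$ is achievable when $d\ge3$. From the center of a ball, even exact capture sites cannot improve it.
\item In the plane that formula fails. The exponent $\frac{12s^2+16s+5}{24s^2+19s+5}>\frac{s+1}{2s+1}$ is achievable, and it is optimal from the center of a disk.
\end{itemize}

The exponents come from a competition between two ways of exploring. A hidden feature of $K$ with width $r$ and length $\lambda$ can have height $r^s$, and it tilts the optimal direction by $\sigma=r^{s-1}\lambda$. E can detect it by \emph{swerving} slightly from its route, for total regret $1/(\sigma^2\lambda)$. E can also \emph{loiter} on it, for total regret $r^{-2s}$. The hardest features are those for which the two prices agree, so $\lambda=r^{2/3}$. A route meets $1/\lambda$ of them, and balancing $r^{-2s}/\lambda$ against $T\sigma^2$ gives $T^{1/2+1/(6s)}$. In the worst case, E must also compare a continuum of routes. In the plane it cannot afford to optimize each one accurately, and it has to estimate how much a route would gain from optimization without carrying that optimization out.

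Section \ref{s:known} describes the geometry of near-optimal paths. Section \ref{s:unknown} defines the feedback models, states the results, and reviews earlier work. Section \ref{s:methods} presents the algorithms, and section \ref{s:concl} lists open questions. All proofs are completed in the Supplementary Materials.

\section{PATH PLANNING NEAR A KNOWN INTENSITY}\label{s:known}

Let $\Omega\subset\R^d$, $d\ge2$, be a compact connected domain with $C^\infty$ boundary, and let $x_0$ be an interior point. A \emph{path} $\gamma$ starts at $x_0$, has speed at most $1$, and ends when it first reaches $\bdy$.\footnote{If the speed must equal $1$, waiting can be replaced by circling at radius $1/T$. This changes our measurements by $O(1/T)$ and affects none of the bounds.} Its cumulative intensity is $J_K(\gamma)=\int K(\gamma(\tau))\,d\tau$, and its capture probability is $1-e^{-J_K(\gamma)}$. The value function $u_K$ is the distance to $\bdy$ in the metric $K^2|dx|^2$. The \emph{gap} of a path is
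\[
\Delta_K(\gamma)=J_K(\gamma)-u_K(x_0).
\]
Fix real numbers $s\ge3$ and $M>1$, and let
\[
\Kc=\{K:\ K\ge1/M,\ \|K\|_{C^s(\Omega)}\le M\}.
\]
For integer $s$, we read $C^s$ as $C^{s-1,1}$. The set $\Kc$ is compact in $C^2$. Neighborhoods and closed subsets of $\Kc$ refer to that topology.

We call $K$ \emph{regular} if its optimal path is unique and has positive definite second variation, with the exit point free. For $K\in C^\infty$ we use the following facts about the cut locus of $\bdy$ \citep[see][]{li}. It is a closed null set, $u_K$ is smooth off it, and an optimal path can meet it only at its starting point. Moreover, $K$ is regular whenever $x_0$ lies off it.

A \emph{tube} is a smooth embedding $\Phi:[0,1]\times\mathbb D\to\Omega$, where $\mathbb D\subset\R^{d-1}$ is a ball, such that $\Phi(0,0)=x_0$ and $\Phi^{-1}(\bdy)=\{1\}\times\mathbb D$. A \emph{slope} $p\in L^\infty([0,1];\R^{d-1})$ defines $y(t)=\int_0^tp$ and the curve $\Phi(t,y(t))$, which E traverses at full speed. Its cumulative intensity is
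\[
F_K(p)=\int_0^1L(t,y,p)\,dt,\qquad L=K(\Phi)\,|\Phi_t+\Phi_yp|.
\]
The $L^2$ gradient of $F_K$ is
\begin{equation}\label{eq:g}
g_K(p)(t)=L_p+\int_t^1L_y .
\end{equation}
The Hessian $H_K(p)$ is multiplication by the positive definite matrix $L_{pp}$ plus an integral operator with bounded kernel. All three objects are linear in $K$. We write $\|\cdot\|$ for the $L^\infty$ norm and its operator norm. For $K,K'\in\Kc$ and bounded slopes,
\begin{equation}\label{eq:lip}
\|g_K(p)-g_{K'}(p)\|\lesssim|K-K'|_{1,p},\qquad
\|H_K(p)-H_{K'}(p')\|\lesssim|K-K'|_{2,p}+\|p-p'\|.
\end{equation}
Here $|\cdot|_{j,p}$ is the largest derivative of order at most $j$ on the path $p$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed data of the problem, but never on $T$ or the unknown $K$. The notation $\Ot$ also hides powers of $\log T$.

The mean $z=\int_0^1p$ labels the exit point, and we call it a \emph{lane}. Let $\Pi$ be the projection onto mean-zero functions, and set $A_K(p)=\Pi H_K(p)\Pi$.

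\begin{lemma}\label{l:tubes}
Every $K^\circ\in\Kc$ has a neighborhood $U\subset\Kc$ and finitely many tubes with the following properties. Each tube has a slope $p^\circ$, a radius $\eta>0$, and cubes $Z\Subset Z'\subset\R^{d-1}$ such that, uniformly in $K\in U$:
\begin{enumerate}
\item[(i)] $A_K(p)$ has a bounded inverse on $\Pi L^\infty$ when $\|p-p^\circ\|\le2\eta$. For $z\in Z'$ there is a slope $p_K(z)$ of mean $z$, within $\eta$ of $p^\circ$, with $\Pi g_K(p_K(z))=0$. Every $p$ of mean $z$ within $2\eta$ of $p^\circ$ satisfies $\|p-p_K(z)\|\lesssim\|\Pi g_K(p)\|$.
\item[(ii)] $p_K$ is bounded in $C^{s-1}(Z';L^\infty)$, and $V_K(z)=F_K(p_K(z))$ is bounded in $C^s(Z')$.
\item[(iii)] $V_K(z)=u_K(x_0)$ for some $z\in Z$ in some tube.
\item[(iv)] $A_K(p)^{-1}\Pi$ is multiplication by $L_{pp}^{-1}$ plus an integral operator with bounded kernel.
\end{enumerate}
If $K^\circ$ is regular, (i) also holds in a single tube with $\Pi$ replaced by the identity and no constraint on the mean. In that case every $K\in U$ is regular, with optimal slope $p_K$.
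\end{lemma}

We treat the regular case as a single lane whose exit point is free.

\section{MULTI-EPISODIC PLANNING WITHOUT CAPTURE SITES}\label{s:unknown}

A policy selects paths $\gamma_1,\dots,\gamma_T$ using earlier feedback and its own randomness. It knows $T$ and the class containing $K$. Its regret is the expected number of excess captures,
\[
R_T(K)=\E\sum_{i=1}^T\bigl(e^{-u_K(x_0)}-e^{-J_K(\gamma_i)}\bigr)\ \asymp\ \E\sum_{i=1}^T\min\{\Delta_K(\gamma_i),1\}.
\]
Our upper bounds use \emph{outcome feedback}: E learns only whether it escaped. Our lower bounds allow more. Fix an open ball $B$ whose closure lies in the interior of $\Omega$. With \emph{blind patch} $B$, E learns the exact time of any capture outside $B$. For a capture inside $B$, it learns only during which visit to $B$ the capture occurred.

Outcome feedback is a function of this information. So is the cell of capture on any fixed observation grid with a cell containing $B$. Such a grid, however fine, therefore leaves the exponents below unchanged.

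\begin{theorem}[Regular intensities]\label{t:regular}
Let $s\ge3$ and $d\ge2$.
\begin{enumerate}
\item[(a)] For every closed set $\Cc\subset\Kc$ of regular intensities, some policy with outcome feedback has
\[
\sup_{K\in\Cc}R_T(K)=\Ot\bigl(T^{\frac12+\frac1{6s}}\bigr).
\]
\item[(b)] Let $K^\circ\in C^\infty$ be regular, with $\min K^\circ>1/M$ and $\|K^\circ\|_{C^s}<M$. Let $\Cc$ be any neighborhood of $K^\circ$ in $\Kc$, and let $B$ meet the optimal path of $K^\circ$. For large $T$, every policy with blind patch $B$ has $\sup_{\Cc}R_T\gtrsim T^{\frac12+\frac1{6s}}$.
\item[(c)] In the setting of (b), fix $M'\ge1$. If each path selected by the policy is optimal for some model intensity with values in $[1/M',M']$, then $\sup_{\Cc}R_T\gtrsim T^{\frac12+\frac1{4s+2}}$.
\end{enumerate}
\end{theorem}

By Lemma \ref{l:tubes}, parts (a) and (b) both apply to every sufficiently small closed neighborhood of $K^\circ$.

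\begin{theorem}[All intensities]\label{t:worst}
Let $s\ge3$, and put
\[
\alpha=\frac{12s^2+16s+5}{24s^2+19s+5}\quad\text{if }d=2,\qquad
\alpha=\frac{s+d-1}{2s+d-1}\quad\text{if }d\ge3.
\]
\begin{enumerate}
\item[(a)] Some policy with outcome feedback has $\sup_{\Kc}R_T=\Ot(T^\alpha)$.
\item[(b)] Let $\Omega$ be the unit ball centered at $x_0$, and fix any blind patch. For large $T$, every policy has $\sup_{\Kc}R_T\gtrsim T^\alpha$. For $d\ge3$, this holds even if all capture times are reported.
\end{enumerate}
\end{theorem}

The next bounds are included for comparison. They show that the blind patch costs a power of $T$ in Theorem \ref{t:regular} and in the planar case of Theorem \ref{t:worst}. We do not claim that the first is optimal.

\begin{proposition}\label{p:exact}
Let $s\ge3$, and suppose all capture times are reported. Regret $\Ot(T^{\frac12+\frac1{8s+2}})$ is then achievable on the classes of Theorem \ref{t:regular}(a). For $d=2$, regret $\Ot(T^{\frac{s+1}{2s+1}})$ is achievable on $\Kc$.
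\end{proposition}

\subsection{Prior work: graphs and finite-dimensional bandits}

On a finite graph, learning from the first failed edge is a combinatorial cascading bandit \citep{kveton,sharon}. End-to-end feedback is treated by \citet{awerbuch} and \citet{zhu}. These bounds grow with the graph and do not exploit spatial smoothness. \citet{sandberg} allow Gaussian process correlations, but observe every component of a finite action. \citet{grant} learn a Poisson intensity on an interval from observed event locations. The algorithms Alg-PC and Alg-GP of \citet{qi} use the time spent in a cell before capture, so our blind-patch lower bounds do not apply to them as written.

For $C^s$ functions of $k$ variables, the minimax regret exponent is $\frac{s+k}{2s+k}$ \citep{liu}. Theorem \ref{t:worst} shows that the infinite-dimensional space of paths behaves like $k=d-1$ when $d\ge3$, and is harder when $d=2$. \citet{shamir} proved a lower bound of order $k\sqrt T$ for quadratic bandits, which corresponds to the price of swerving. \citet{lattimore} showed, for linear bandits, that optimism can neglect informative suboptimal actions.

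We borrow several tools: inverse binomial sampling \citep{degroot}, higher-order gradient estimates \citep{polyak,akhavan}, barycentric spanners \citep{awerbuch}, and local polynomial bandits \citep{liu}. Our second-order correction follows the idea of debiasing quadratic functionals \citep{bickel}. The lower bounds adapt the schemes of \citet{assouad} and \citet{auer}.

\section{MODEL-BASED METHODS WITH ONE BIT PER EPISODE}\label{s:methods}

The \emph{cost} of a procedure is its expected regret. Accuracy statements hold with probability at least $1-T^{-2}$, given that earlier steps succeeded, so failures contribute $O(1)$ to the regret. Tests use the corresponding error bounds as thresholds. If the horizon arrives during exploration, E simply stops.

\subsection{Measurements and coarse models}

To \emph{measure a path} of bounded duration, E repeats it until the first escape. If $G$ captures occurred, E records $Y=\sum_{i=1}^G1/i$. Then
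\[
\E Y=\sum_{i\ge1}\frac{(1-e^{-J_K(\gamma)})^i}{i}=J_K(\gamma).
\]
The variable $Y$ is $O(1)$-sub-Gaussian, and the cost is $O(\Delta_K(\gamma))$.

To \emph{measure a point} $x$, E measures a path through $x$ with and without a unit wait at $x$, and subtracts. The result is unbiased for $K(x)$, is $O(1)$-sub-Gaussian, and costs $O(1)$.

We repeatedly use local polynomial reproduction \citep{wendland}. Suppose a function is bounded in $C^m$ on $\Omega$ or on a cube, and let $j<m$. Its $j$th derivatives at any point are given, up to $O(\rho^{m-j})$, by a combination of $O(1)$ of its values on a $\rho$-net. The nodes lie within $O(\rho)$ of the point, and the weights are $O(\rho^{-j})$.

Call $K'$ a \emph{$b$-model} on a set if $|\nabla^j(K'-K)|\lesssim b^{s-j}$ there for all integers $0\le j<s$. To fit one, measure each point of a $b$-net $\Ot(b^{-2s})$ times, and choose a member of the class within $b^s$ of the averages. The true $K$ qualifies, and polynomial reproduction shows that any choice is a $b$-model. The cost is $\Ot(b^{-2s-d})$ on $\Omega$, and $\Ot(b^{-2s-1})$ on an $O(b)$-neighborhood of a path.

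Our classes are compact, so they are covered by finitely many neighborhoods from Lemma \ref{l:tubes}. By the Lebesgue number lemma, a model at a small constant scale identifies one such $U$ containing $K$. Both algorithms begin this way and choose all later models in $U$.

\subsection{Swerving, loitering, and refitting}

Given a model $K_0$, write $p_0=p_{K_0}$. The true gradient along its lanes is
\[
f(z,t)=\Pi g_K(p_0(z))(t).
\]
We expand $f(z,\cdot)$ in Haar functions. Coefficients on long intervals are measured by tent-shaped swerves, and those on short intervals by loitering. Each coefficient is shared among neighboring lanes by interpolation. The next lemma keeps the bias $\beta$ separate from the noise $\sigma$.

\begin{lemma}[Probing]\label{l:probe}
Let $T^{-1}\le\beta\le\sigma\le1$, put $\lambda=\beta^{2/(3s-1)}$, and assume $\lambda^{3/2}\le b\le\lambda$. Let $S$ be a set of polynomially many lanes in the cubes $Z$. Suppose the paths $p_0(z)$, $z\in S$, have gaps $\Ot(\beta)$, and $K_0$ is a $b$-model within distance $b$ of them.
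\begin{enumerate}
\item[(a)] If $\beta=\sigma$, then $f$ can be estimated on $S\times[0,1]$ with uniform error $\Ot(\sigma)$ at cost
\[
\Ot\Bigl(\sigma^{-2-\frac{d-1}{s-1}}+\sigma^{-2-\frac{3d+1}{3s-1}}\Bigr).
\]
For a single lane, the cost is $\Ot(\sigma^{-2-4/(3s-1)})$.
\item[(b)] If $d=2$, then for any given $t$ one can estimate $f(z,t)$ for all $z\in S$ at cost $\Ot(\sigma^{-2}\beta^{-5/(3s-1)})$. Each estimate has bias $\Ot(\beta)$ and $\Ot(\sigma)$-sub-Gaussian noise.
\end{enumerate}
\end{lemma}

To \emph{refit at accuracy $\sigma$}, compute the estimate $\hat f$ of part (a). Then choose $K_1\in U$ passing two tests, both of which $K$ passes. First, $|\nabla^j(K_1-K_0)|\lesssim b^{s-j}$ for $j<s$ on the set where $K_0$ is a $b$-model. Second, $\|\Pi g_{K_1}(p_0(z))-\hat f(z,\cdot)\|=\Ot(\sigma)$ for $z\in S$.

\begin{lemma}[Refitting]\label{l:refit}
In the setting of Lemma \ref{l:probe}(a), suppose $b^s\le\sigma$. Then $K_1$ is a $b$-model on the same set as $K_0$. For $z\in S$, put $p_1=p_{K_1}(z)$, $f_1=\Pi g_K(p_1)$, and $Q(z)=F_K(p_1)-V_K(z)$. Then $\|f_1\|=\Ot(\sigma)$, $Q(z)=\Ot(\sigma^2)$, and
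\begin{equation}\label{eq:Q}
Q(z)=\tfrac12\langle A_{K_1}(p_1)^{-1}f_1,f_1\rangle+\Ot\bigl(\sigma^2(b^{s-2}+\sigma)\bigr).
\end{equation}
\end{lemma}

For regular intensities, it suffices to zoom in on one route and refit once.

\begin{algorithm}[h]
\caption{Alg-R: planning for regular intensities}
\begin{algorithmic}
\STATE Set $\sigma=T^{-(3s-1)/(12s)}$ and $b=\sigma^{1/s}$;
\STATE Fit a $b_0$-model on $\Omega$, with $b_0=2^kb$ comparable to a small constant;
\FOR{$b'=b_0,\,b_0/2,\dots,b$}
\STATE Fit a $b'$-model on the $Cb'$-neighborhood of the current model's optimal path;
\ENDFOR
\STATE Refit at accuracy $\sigma$ to obtain $K_1$, and follow $p_{K_1}$ from then on.
\end{algorithmic}
\end{algorithm}

\subsection{Choosing among lanes}

Without regularity, many lanes may be nearly optimal. We compare them by elimination.

\begin{lemma}[Elimination]\label{l:elim}
Let $T^{-1}\le\delta\le\zeta\le1$, and let $S$ contain polynomially many lanes. Suppose a sample at $z\in S$ is $O(1)$-sub-Gaussian, has mean $V_K(z)+\Ot(\delta)$, and costs $\Ot(V_K(z)-\min_SV_K+\zeta)$. At cost $\Ot(\zeta\delta^{-2-(d-1)/s})$, one can find a subset of $S$ that contains a minimizer of $V_K$ over $S$ and on which $V_K-\min_SV_K=\Ot(\delta)$.
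\end{lemma}

With $\alpha$ as in Theorem \ref{t:worst}, set
\begin{equation}\label{eq:par}
\eps=T^{\alpha-1},\qquad N=\eps^{-2-(d-1)/s},\qquad\sigma^2=\eps T/N,\qquad b=\eps^{1/(2s)}.
\end{equation}
Here $\eps$ is the final gap, $N$ is the number of episodes needed to compare lanes, and $\sigma^2$ is the gap tolerated during that comparison. For $d\ge3$ we have $N=T$ and $\sigma^2=\eps$. For $d=2$, substitution gives
\begin{equation}\label{eq:plane}
\sigma^2=\eps^\theta,\qquad1-\theta=\frac{s+2}{3s(4s+1)}\le\min\Bigl\{\frac1{15},\frac1{3s}\Bigr\},\qquad\sigma^{-2-7/(3s-1)}=\eps T.
\end{equation}
In the plane, the loss $Q(z)$ from steering imperfectly can thus exceed the differences that E must resolve. We estimate $Q$ by evaluating \eqref{eq:Q} at a few random times.

\begin{algorithm}[h]
\caption{Alg-W: planning for all intensities}
\begin{algorithmic}[1]
\STATE Fit a $b$-model $K_0$ on $\Omega$;
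\STATE Let $S$ be the lanes on a $1/T$-grid in the cubes $Z$ where $V_{K_0}$ is within $Cb^s$ of its minimum;
\STATE Refit on $S$ at accuracy $\sigma$ to obtain $K_1$;
\STATE Eliminate with $\delta=\sigma^2$, measuring the paths $p_{K_1}(z)$, to obtain $S'$;
\IF{$d\ge3$}
\STATE Follow $p_{K_1}(z)$, for any $z\in S'$, from then on;
\ELSE
\STATE Estimate $Q$ on $S'$ with error $\Ot(\eps)$, using \eqref{eq:mc};
\STATE Eliminate on $S'$ with $\delta=\eps$, subtracting these estimates from the measurements;
\STATE Refit on one surviving lane $\hat z$ at accuracy $\sqrt\eps$, and follow the new model's path in lane $\hat z$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\textbf{Computational complexity:} These policies establish statistical rates. They use a finite cover of the class and solve feasibility problems over it. We make no claim about their running time.

\section{CONCLUSIONS}\label{s:concl}

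For $s\ge3$, one bit per episode suffices to learn a continuous escape route, and we have identified the optimal regret exponents in the settings of Theorems \ref{t:regular} and \ref{t:worst}. Near regular intensities, attaining the optimal exponent requires paths that no bounded positive model would recommend. From the center of a ball, capture sites improve the worst-case exponent only in the plane.

The logarithmic factors, the range $s<3$, and adaptation to unknown $s$ remain open. It would also be useful to combine swerving and loitering with a Gaussian process model and a fast Eikonal solver while retaining these rates.

\begin{thebibliography}{99}\small
\bibitem[Akhavan et al.(2020)]{akhavan} A. Akhavan, M. Pontil, and A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. \emph{NeurIPS}, 2020.
\bibitem[Assouad(1983)]{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296, 1983.
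\bibitem[Auer et al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem[Bickel and Ritov(1988)]{bickel} P. Bickel and Y. Ritov. Estimating integrated squared density derivatives. \emph{Sankhy\=a A}, 50, 1988.
\bibitem[DeGroot(1959)]{degroot} M. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Ann. Math. Statist.}, 30, 1959.
\bibitem[Grant and Szechtman(2020)]{grant} J. Grant and R. Szechtman. Filtered Poisson process bandit on a continuum. arXiv:2007.09966.
\bibitem[Kveton et al.(2015)]{kveton} B. Kveton, Z. Wen, A. Ashkan, and C. Szepesv\'ari. Combinatorial cascading bandits. \emph{NeurIPS}, 2015.
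\bibitem[Lattimore and Szepesv\'ari(2017)]{lattimore} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[Li and Nirenberg(2005)]{li} Y. Li and L. Nirenberg. The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton--Jacobi equations. \emph{Comm. Pure Appl. Math.}, 58, 2005.
\bibitem[Liu et al.(2021)]{liu} Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem[Polyak and Tsybakov(1990)]{polyak} B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26, 1990.
\bibitem[Qi et al.(2023)]{qi} D. Qi, D. Bindel, and A. Vladimirsky. Surveillance evasion through Bayesian reinforcement learning. \emph{AISTATS}, 2023. arXiv:2109.14811.
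\bibitem[Sandberg et al.(2025)]{sandberg} J. Sandberg, N. \AA kerblom, and M. Haghir Chehreghani. Bayesian analysis of combinatorial Gaussian process bandits. \emph{ICLR}, 2025.
\bibitem[Shamir(2013)]{shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem[Sharon and Zhang(2026)]{sharon} G. Sharon and W. Zhang. Stochastic reset pathfinding: path-level regret for cascading bandits over graph paths. arXiv:2607.15440.
\bibitem[Wendland(2005)]{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem[Zhu and Modiano(2018)]{zhu} R. Zhu and E. Modiano. Learning to route efficiently with end-to-end feedback: the value of networked structure. arXiv:1810.10637.
\end{thebibliography}

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{PROOF OF LEMMA \ref{l:tubes}}

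An optimal path of $K^\circ$ is an embedded $C^2$ arc that meets $\bdy$ orthogonally, and only at its end. Thickening a smooth arc that is $C^2$-close to it gives a tube in which it has a continuous slope $p^\circ$. Optimality gives $g=0$ and $H\ge0$ at $(K^\circ,p^\circ)$.

Suppose $q$ has mean zero and $\langle Hq,q\rangle=0$. Then $Hq=0$. With $Y=\int_0^tq$ and $m=L_{pp}q+L_{py}Y$, this says
\[
m(t)=-\int_t^1(L_{yp}q+L_{yy}Y).
\]
So $(Y,m)$ solves a linear ODE and vanishes at $t=1$, which forces $q=0$. Since $H$ is a positive multiplication operator plus a compact one, $A^\circ=A_{K^\circ}(p^\circ)$ is invertible on $\Pi L^2$. Solving for the multiplication term shows that it is also invertible on $\Pi L^\infty$.

By \eqref{eq:lip}, we can choose $\eta$ and $U$ so that $\|(A^\circ)^{-1}(A_K(p)-A^\circ)\|\le1/2$ on the $2\eta$-ball. The map $p\mapsto p-(A^\circ)^{-1}\Pi g_K(p)$ is then a $\frac12$-contraction on slopes with a given mean. It preserves the $\eta$-ball once $U$ and the cube $Z'$, centered at $\int p^\circ$, are small. This proves (i). Let $Z$ be a smaller concentric cube.

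The map $g_K:L^\infty\to L^\infty$ is bounded in $C^{s-1}$ on the ball, so the implicit function theorem gives the same regularity for $p_K$. Since $\nabla V_K(z)=\int_0^1g_K(p_K(z))\,dt$, part (ii) follows.

Optimal paths have uniformly bounded length and curvature. Hence those of $K^\circ$ form a $C^1$-compact set. For the same reason, as $K\to K^\circ$, the optimal paths of $K$ approach this set in $C^1$. Choose finitely many of the tubes above and shrink $U$. Every optimal path of $K\in U$ then lies in one of the $\eta$-balls and has mean in $Z$. Being critical, it equals $p_K(z)$. This proves (iii).

The operator $A^{-1}\Pi$ is self-adjoint and bounded on $L^\infty$, hence bounded on $L^1$. If $q=A^{-1}\Pi f$, then $Hq-f$ is a constant of size $O(\|f\|_1)$. Therefore $\|q-L_{pp}^{-1}f\|_\infty\lesssim\|f\|_1$. An operator bounded from $L^1$ to $L^\infty$ has a bounded kernel, which proves (iv).

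If $K^\circ$ is regular, then $H$ itself is coercive, and the same argument applies without $\Pi$. For $K\in U$, every optimal path is the unique critical point $p_K$, and $H_K(p_K)$ remains coercive. \qed

\section{PROOFS OF UPPER BOUNDS}

\subsection{Proof of Lemma \ref{l:probe}}

\textbf{Expansion.} For a dyadic interval $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Put $\Lambda_I(t)=\int_0^th_I$. Then
\[
f(z,t)=\sum_Ic_I(z)h_I(t),\qquad c_I=\frac1{|I|}\int fh_I=-\frac1{|I|}\int\Lambda_I\,\partial_tf .
\]
For a free exit point we also include the constant function. Its coefficient is the mean of $f$, which is measured by swerving as below, with $|I|=1$.

The Euler--Lagrange equation for $K_0$ expresses $\partial_tp_0$ as a $C^{s-1}$ function of $(t,y_0,p_0)$. Differentiating \eqref{eq:g} in $t$ and using Lemma \ref{l:tubes}(ii) gives two facts. First, $\partial_tf(\cdot,t)$ is bounded in $C^{s-1}(Z')$, so $\|c_I\|_{C^{s-1}}\lesssim|I|$. Second, $\partial_tf(z,t)$ is a linear combination of $K$ and $\nabla K$ at the corresponding point of the path $p_0(z)$. Its coefficients are known and bounded.

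Discard intervals shorter than $\beta$, for an error $O(\beta)$. For the others, set
\[
\rho_I=c\,(\beta/|I|)^{1/(s-1)}
\]
with a small constant $c$. Note that $\rho_I=c\lambda^{3/2}$ when $|I|=\lambda$. Interpolating $c_I$ from a $\rho_I$-net of lanes causes an error $O(|I|\rho_I^{s-1})=O(\beta)$. We need $O(\rho_I^{1-d})$ nodes $z'$, each within $O(\rho_I)$ of $S$. A single lane serves as its own node. We now estimate each $c_I(z')$ with bias $O(\beta)$ and $O(\sigma)$-sub-Gaussian noise.

\textbf{Swerving, for $|I|\ge\lambda$.} For a coordinate vector $e$, let
\[
D(a)=(F_K-F_{K_0})(p_0(z')+ah_Ie).
\]
Then $D'(0)=|I|\,c_I(z')\cdot e$. A path measurement estimates $D(a)$ because $F_{K_0}$ is known. For $|a|\lesssim\rho_I/|I|$, the path stays within distance $b$ of the lanes in $S$, and it varies with $a$ only over $I$.

At each $t\in I$, the $j$th derivative in $a$ of $(K-K_0)(\Phi(t,y_0+a\Lambda_Ie))$ is $O(b^{s-j}|I|^j)=O(|I|^s)$, since $b\le|I|$. Its top H\"older seminorm is also $O(|I|^s)$. The length factor in $L$ has bounded derivatives in $a$. Hence $D$, up to an additive constant, has $C^s$ norm $O(|I|^{s+1})$.

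A difference formula with step $\rho_I/|I|$ therefore estimates $c_I(z')\cdot e$ with bias $O(|I|\rho_I^{s-1})=O(\beta)$ and noise $O(1/\rho_I)$. We average $\lceil(\sigma\rho_I)^{-2}\rceil$ copies.

To bound the cost, note that a nonnegative function $\phi$ satisfies
\[
\phi(a)\le\phi(a)+\phi(-a)\le2\phi(0)+a^2\sup|\phi''|.
\]
Apply this to the gap, first as a function of the lane and then as a function of $a$. The second derivatives are $O(1)$ and $O(|I|)$, respectively. Every measured path thus has gap $\Ot(\beta+\rho_I^2+\rho_I^2/|I|)$. This is $\Ot(\rho_I^2/|I|)$, because $s\ge3$ gives $\beta\lesssim\rho_I^2$. So one coefficient costs
\begin{equation}\label{eq:swerve}
\Ot(\sigma^{-2}|I|^{-1}).
\end{equation}

\textbf{Loitering, for $|I|<\lambda$.} Draw $t$ with density proportional to $\Lambda_I$. Then $c_I(z')=-\frac{|I|}4\E\,\partial_tf(z',t)$. Point measurements at spacing $\rho_I$ estimate $\partial_tf(z',t)$ with bias $O(\rho_I^{s-1})$ and noise $O(1/\rho_I)$. This estimates $c_I(z')$ with bias $O(\beta)$ and noise $O(|I|/\rho_I)$. Averaging down to noise $\sigma$ costs
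\begin{equation}\label{eq:loiter}
O(1+\sigma^{-2}|I|^2\rho_I^{-2}).
\end{equation}

\textbf{Totals.} Each $t$ lies in $O(\log T)$ retained intervals. This gives the stated bias and noise, and a union bound over the coefficients gives uniformity in (a).

In (a), each level has $1/|I|$ intervals, and the term $1$ in \eqref{eq:loiter} is dominated because $\beta=\sigma$. A swerving level costs $\Ot(\sigma^{-2}|I|^{-2}\rho_I^{1-d})$. This is a power of $|I|$, so it is largest at $|I|=1$ or $|I|=\lambda$. A loitering level costs $O(\sigma^{-2}|I|\rho_I^{-1-d})$, which increases with $|I|$. At $|I|=\lambda$ both are of order $\sigma^{-2}\lambda^{-(3d+1)/2}$. This proves (a). For one lane, omit the factor $\rho_I^{1-d}$ to get $\sigma^{-2}\lambda^{-2}$.

In (b), only one interval per level is needed. Multiplying \eqref{eq:swerve} and \eqref{eq:loiter} by $1/\rho_I$, we find that both are largest at $|I|\asymp\lambda$. There they are $\Ot(\sigma^{-2}\lambda^{-5/2})$. \qed

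\subsection{Proof of Lemma \ref{l:refit}}

The first test makes $K_1$ a $b$-model. Let $K'$ be $K$ or $K_1$, and fix $z\in S$. By \eqref{eq:lip} and Lemma \ref{l:tubes}(i), $\|p_{K'}-p_0\|\lesssim b^{s-1}$. Expanding $\Pi g_{K'}(p_{K'})=0$ around $p_0$ gives
\[
p_{K'}=p_0-A_{K_0}(p_0)^{-1}\Pi g_{K'}(p_0)+O(b^{s-2}b^{s-1}).
\]
Since $b^{2s-3}\le b^s\le\sigma$, the second test shows that $q=p_1-p_K$ has norm $\Ot(\sigma)$. Taylor expansion at $p_K$, with $A=A_K(p_K)$, gives
\[
f_1=Aq+O(\|q\|^2),\qquad Q=\tfrac12\langle Aq,q\rangle+O(\|q\|^3).
\]
Finally, $\|A-A_{K_1}(p_1)\|=\Ot(b^{s-2}+\sigma)$ by \eqref{eq:lip}. These three estimates prove the lemma. \qed

\subsection{Proof of Lemma \ref{l:elim}}

Partition the lanes into cubes of side $\delta^{1/s}$. On each cube, $V_K$ is within $O(\delta)$ of a polynomial of degree below $s$. Use rounds $j=0,\dots,\lceil\log_2(1/\delta)\rceil$.

In each round and each cube, take the vectors of monomials of the surviving lanes, and choose among them a basis of their span with maximal volume. By Cramer's rule, every surviving vector is a combination of these $O(1)$ vectors with coefficients in $[-1,1]$. Sample each basis lane $4^j$ times and form the same combinations of the averages. This estimates $V_K$ at every survivor with error $\Ot(2^{-j})$.

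Discard lanes whose estimates exceed the smallest by more than twice the error bound. A minimizer always survives, and all survivors have excess $\Ot(2^{-j})$. Round $j$ therefore costs $\Ot(\delta^{-(d-1)/s}4^j(2^{-j}+\zeta))$. Summing over $j$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{t:regular}(a)}

We claim that round $b'$ of Alg-R starts with a slope within $b'$ of $p_K$. The initial global model ensures this by \eqref{eq:lip} and Lemma \ref{l:tubes}(i). If it holds in round $b'$, the fitted region contains the true optimal path. The new model $K'$ then satisfies
\[
\|p_{K'}-p_K\|\lesssim\|g_{K'}(p_K)\|\lesssim(b')^{s-1}.
\]
This is at most $b'/2$ when $b_0$ is small, which proves the claim.

The last model is a $b$-model within distance $b$ of its own path, and that path has gap $O(b^{2s-2})=O(\sigma)$. Also $\sigma^{3/(3s-1)}\le b\le\sigma^{2/(3s-1)}$. So Lemmas \ref{l:probe} and \ref{l:refit} apply. Zooming, refitting, and the remaining episodes cost
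\[
\Ot\bigl(\sigma^{-2-1/s}+\sigma^{-2-4/(3s-1)}+T\sigma^2\bigr)=\Ot\bigl(T^{\frac12+\frac1{6s}}\bigr).\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{t:worst}(a)}

We show that each step of Alg-W costs $\Ot(\eps T)$. Every use of Lemma \ref{l:probe} has $\eps^{8/15}\le\beta\le\sigma$. The condition $\lambda^{3/2}\le b\le\lambda$ follows from $\sigma^2\le\eps^{1-1/(3s)}$ and $3s-1\ge8s/3$.

\textbf{Steps 1--4.} The first model costs $\Ot(\eps^{-1-d/(2s)})$, and $\eps^{-1-d/(2s)}\le\eps N\le\eps T$. Since $\|p_0-p_K\|\lesssim b^{s-1}$, both $V_{K_0}(z)$ and $F_K(p_0(z))$ are within $O(b^s)$ of $V_K(z)$. Thus $S$ contains the best grid lane, for which $V_K-u_K(x_0)=O(1/T)$. The paths $p_0(z)$, $z\in S$, have gaps $O(b^s)=O(\sigma)$, so refitting is justified.

For $d\ge3$ and $s\ge3$, both $\frac{d-1}{s-1}$ and $\frac{3d+1}{3s-1}$ are at most $\frac{2(d-1)}s$. Refitting then costs $\Ot(\eps N)$. For $d=2$, it costs $\Ot(\sigma^{-2-7/(3s-1)})=\Ot(\eps T)$ by \eqref{eq:plane}.

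Since $Q=\Ot(\sigma^2)$, Lemma \ref{l:elim} applies with $\delta=\zeta=\sigma^2$ and costs $\Ot(\sigma^2N)=\Ot(\eps T)$. The paths $p_{K_1}(z)$, $z\in S'$, have gaps $\Ot(\sigma^2)$. This finishes the case $d\ge3$.

\textbf{Step 8.} Let $d=2$ and $\beta=\eps/\sigma$. By \eqref{eq:plane}, $\sigma^2\le\eps^{8/15}\le\beta\le\sigma$. So Lemma \ref{l:probe}(b) applies to the model $K_1$ on $S'$, where it estimates $f_1$. One probe costs $\Ot(\sigma^{-2}\beta^{-5/(3s-1)})=\Ot(\sigma^{-2}\eps^{-1/s})$.

Let $k_z$ be the kernel of Lemma \ref{l:tubes}(iv) for $K_1$ and lane $z$. Draw $t,t'$ independently and uniformly from $[0,1]$. Take conditionally independent probes $X,X'$ at $t$ and $X''$ at $t'$. For all $z\in S'$, form
\begin{equation}\label{eq:mc}
\tfrac12X(z)\cdot\bigl(L_{pp}^{-1}(z,t)X'(z)+k_z(t,t')X''(z)\bigr),
\end{equation}
with $L$ computed from $K_1$. Since $\|f_1\|=\Ot(\sigma)$, the mean of \eqref{eq:mc} differs from the quadratic term in \eqref{eq:Q} by $\Ot(\beta\sigma)=\Ot(\eps)$. The remainder in \eqref{eq:Q} is $\Ot(\eps^{14/15+1/6})=\Ot(\eps)$.

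The variable \eqref{eq:mc} is sub-exponential at scale $\Ot(\sigma^2)$. By Bernstein's inequality and a union bound, the average of $\lceil\sigma^4/\eps^2\rceil$ independent copies estimates $Q$ on $S'$ with error $\Ot(\eps)$. The cost is $\Ot(\sigma^2\eps^{-2-1/s})=\Ot(\eps T)$.

\textbf{Steps 9--10.} The corrected measurements have mean $V_K(z)+\Ot(\eps)$. Lemma \ref{l:elim}, with $\delta=\eps$ and $\zeta=\sigma^2$, costs $\Ot(\sigma^2N)$ and gives $V_K(\hat z)-u_K(x_0)=\Ot(\eps)$. Refitting this one lane costs $\Ot(\eps^{-1-2/(3s-1)})=\Ot(\eps N)$. The resulting path has gap $\Ot(\eps)$ by Lemma \ref{l:refit}. \qed

\subsection{Proof of Proposition \ref{p:exact}}

We improve Lemma \ref{l:probe}(a) when $\beta=\sigma=b^s$. Since $f=\Pi g_{K-K_0}(p_0)$, we have $|\partial_tf|\lesssim b^{s-1}$. Intervals shorter than $b$ thus contribute $O(\sigma)$ and can be discarded. For $|I|\ge b$ we have $\rho_I\le cb$, so the bias and gap bounds for swerving still hold.

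With capture times, E can measure just the arc over $I$. It counts captures on that arc until the first episode that survives it. The resulting $Y$ satisfies $\E(e^Y-1)\lesssim|I|$, so Bernstein's inequality applies with variance $O(|I|)$. Hence $\lceil|I|(\sigma\rho_I)^{-2}\rceil$ repetitions suffice, and a coefficient costs $\Ot(\sigma^{-2})$.

One lane needs $O(1/b)$ coefficients. The regret of Alg-R becomes $\Ot(\sigma^{-2-1/s}+T\sigma^2)$, and we take $\sigma=T^{-s/(4s+1)}$. All lanes in the plane need $\Ot(b^{-2})$ coefficients. Running Alg-W with $\sigma^2=\eps$, and committing after step 4, gives regret $\Ot(\eps^{-1-1/s}+T\eps)$. Take $\eps=T^{-s/(2s+1)}$. \qed

\section{PROOFS OF LOWER BOUNDS}

\subsection{A two-point inequality}

\begin{lemma}\label{l:two}
Consider two environments $\pm$ and nonnegative functions $\ell^\pm$ of the path. Suppose that, for each path the policy can select, both KL divergences between the feedback laws are at most $\kappa(\ell^++\ell^-)$. Then, with a universal constant,
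\[
\E_+\sum_i\ell^+(\gamma_i)+\E_-\sum_i\ell^-(\gamma_i)\gtrsim\max_\pm\E_\pm\min\Bigl\{\sum_i(\ell^++\ell^-)(\gamma_i),\frac1\kappa\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $X=\min\{4\kappa\sum_i(\ell^++\ell^-)(\gamma_i),1\}$. Stop when a selected path takes the running sum above $1/(4\kappa)$, before its feedback is seen. By the chain rule, the KL divergence from the stopped $+$ transcript to the stopped $-$ transcript is at most $\E_+X/4$.

Split $X=X^++X^-$ into functions of the stopped transcript with $0\le X^\pm\le4\kappa\sum_i\ell^\pm(\gamma_i)$. The squared $L^2$ distance between the square roots of two densities is at most their KL divergence. Since $X^-\le1$, it follows that $\E_+X^-\le2\E_-X^-+\E_+X/2$. Thus $\E_+X\le2\E_+X^++4\E_-X^-$. The other sign is symmetric.
\end{proof}

\subsection{Hiding the optimal direction}

Let $K^\circ$ be as in Theorem \ref{t:regular}(b), or let $K^\circ\equiv1$ on the unit ball. Choose $x_*\in B\setminus\{x_0\}$ on an optimal path. The function $v=-u_{K^\circ}$ is smooth near $x_*$, with $|\nabla v|=K^\circ$. Use coordinates $(t,y)$ centered at $x_*$, where $t=v-v(x_*)$ and $y$ is constant on gradient lines of $v$. Fix a small \emph{box} $\{|t|,|y|_\infty\le4w\}$ that is compactly contained in $B$ and excludes $x_0$.

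\textbf{Construction.} Let $r$ be small, let $\lambda$ be $r^{2/3}$ or $r$, and put $\sigma=r^{s-1}\lambda$. Pack $\{|t|\le w,\ |y|_\infty\le3w\}$ with \emph{tiles}
\[
c=\{|t-t_c|<\lambda,\ |y-y_c|_\infty<r\},
\]
arranged in layers of equal $t_c$. In each layer the $y_c$ lie in a coset of $2r\mathbb Z^{d-1}$ in $r\mathbb Z^{d-1}$. Successive layers cycle through all the cosets. The \emph{core} of a tile is its concentric copy scaled by $2/3$.

Fix a smooth $\varphi$, compactly supported in $(-1,1)^d$, with $\varphi(t,y)=y_1$ on $[-\frac56,\frac56]^d$. For a small constant $\mu>0$ and signs $\xi=(\xi_c)$, define
\[
\psi_c=\mu r^s\lambda\,\varphi\Bigl(\frac{t-t_c}\lambda,\frac{y-y_c}r\Bigr),\qquad v_\xi=v+\sum_c\xi_c\psi_c .
\]
Let $K_\xi=|\nabla v_\xi|$ in the box and $K_\xi=K^\circ$ elsewhere. On tile $c$,
\[
K_\xi^2=(K^\circ)^2(1+2\xi_c\partial_t\psi_c)+|\nabla\psi_c|^2 .
\]
We have $|\nabla\psi_c|\lesssim\mu\sigma$ and $\sigma^2\le r^s$, and each further derivative costs a factor $O(1/r)$. So the $j$th derivatives of $K_\xi-K^\circ$ are $O(\mu r^{s-j})$ for $j\le\lceil s\rceil$. Thus $K_\xi\in\Kc$ for small $\mu$, and $K_\xi\to K^\circ$ in $C^2$ as $r\to0$.

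Along a path, define the \emph{excess rate} $e_\xi=K_\xi(\gamma)-\frac d{d\tau}v_\xi(\gamma)$. It is nonnegative, and in the box
\begin{equation}\label{eq:excess}
e_\xi\ge\tfrac12K_\xi|\dot\gamma-n_\xi|^2,\qquad n_\xi=\nabla v_\xi/|\nabla v_\xi|,\qquad|\nabla y\,n_\xi|\lesssim\sigma.
\end{equation}
Its integral is $J_{K_\xi}(\gamma)-u_{K^\circ}(x_0)$. This vanishes for the path that follows the original optimal route to the box, follows $n_\xi$ through it, and then exits optimally. Hence $u_{K_\xi}(x_0)=u_{K^\circ}(x_0)$, and the gap is $\Delta_\xi=\int e_\xi$.

Call a path \emph{straight} if $\Delta_\xi\le\sigma^2$ and it visits $\{|t|\le w,\ |y|_\infty\le2w\}$. Such a path has bounded duration, and $v_\xi$ never drops by more than $\sigma^2$ along it. By \eqref{eq:excess} and Cauchy--Schwarz, its coordinate $y$ varies by $O(\sigma)=o(r)$ in the box. It therefore crosses all the layers at nearly constant $y$. Because the layers are staggered, it meets $\gtrsim1/\lambda$ cores.

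\textbf{Signal from one tile.} Fix a tile $c$ and all signs except $\xi_c=\pm$. Consider a visit $\omega$ to $B$ that meets the box. It lasts for time $\gtrsim1$; let $\tau_\omega$ be its end time. Let $m$ be the time spent in $c$ during $\omega$, and let $E^\pm$ be the excess accumulated there under the two signs. Since $\psi_c$ vanishes at both ends of the visit,
\[
D:=\int_\omega(K_+-K_-)=E^+-E^-.
\]
Clearly $|D|\lesssim r^sm$. In addition,
\[
e_+-e_-=2\nabla\psi_c\cdot(\bar n-\dot\gamma),\qquad\bar n=\frac{K_+n_++K_-n_-}{K_++K_-}.
\]
By \eqref{eq:excess} and Cauchy--Schwarz, this gives $D^2\lesssim\sigma^2m(E^++E^-)$. Fix a constant $C_0\ge4M$. The two bounds together yield
\begin{equation}\label{eq:signal}
D^2\lesssim\sigma^2\lambda(E^++E^-)+r^{2s}m^2\one\{m>C_0\lambda\}.
\end{equation}
The two terms limit what swerving and loitering can reveal, and the bound holds for every path. Define
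\[
\ell_c^\pm(\gamma)=\sum_\omega e^{-\tau_\omega/(4M)}\bigl(E^\pm+m\one\{m>C_0\lambda\}\bigr).
\]
We need three properties of these functions.

\textbf{(1) They bound the information.} The feedback laws differ only in the survival trial of each visit $\omega$. Its capture probability is bounded away from zero, and $K_+/K_-\to1$ uniformly. Use the chain rule, the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, and the probability of surviving until the visit. These show that either KL divergence is $\lesssim\sum_\omega e^{-\tau_\omega/(2M)}D^2$. Since $m\le\tau_\omega$, inequality \eqref{eq:signal} gives
\begin{equation}\label{eq:kappa}
\mathrm{KL}\le\kappa(\ell_c^++\ell_c^-),\qquad\kappa=C(\sigma^2\lambda+r^{2s}).
\end{equation}
If the policy never has $m>C_0\lambda$, we may take $\kappa=C\sigma^2\lambda$.

\textbf{(2) They are bounded by the regret.} The layers correspond to disjoint intervals of values of $v_\xi$, each of length $2\lambda$. Indeed, $v_\xi$ increases with $t$ and agrees with $v$ on the faces of each layer. During one visit, the integral of $dv_\xi$ over the times when $v_\xi$ lies in such an interval is at most $2\lambda$. These times therefore have total length at most $M(2\lambda+E')$, where $E'$ is the excess accumulated at them. If some tile in the layer has $m>C_0\lambda$, that length is at most $2ME'$. Summing over tiles and visits, and using $e_\xi\lesssim1$, gives
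\[
\sum_c\ell_c^{\xi_c}(\gamma)\lesssim\sum_\omega e^{-\tau_\omega/(4M)}\int_\omega e_\xi\lesssim\min\{\Delta_\xi(\gamma),1\}.
\]

\textbf{(3) No path suits both signs.} If a straight path meets the core of $c$, then $\ell_c^++\ell_c^-\gtrsim\sigma^2\lambda$. To see this, follow the path from the core for time $c_1\lambda$, with $c_1$ small. In the tile scaled by $5/6$, the vector $\nabla\psi_c=\mu\sigma\nabla y_1$ is orthogonal to $\nabla v$. There $|n_+-n_-|\gtrsim\sigma$, and so $e_++e_-\gtrsim\sigma^2$. If the path stays in this region, the claim follows. Otherwise it leaves sideways, moving a distance $\gtrsim r$ in $y$. Then \eqref{eq:excess} gives $E^+\gtrsim r^2/\lambda\ge\sigma^2\lambda$.

Let $n_c$ count the straight episodes that meet the core of $c$. Apply Lemma \ref{l:two} to each tile and average over uniform signs. Writing $\bar\E$ for this average, we obtain
\begin{equation}\label{eq:master}
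\max_\xi R_T(K_\xi)\gtrsim\bar\E\sum_c\min\{\sigma^2\lambda n_c,\,1/\kappa\}.
\end{equation}

\subsection{Proof of Theorem \ref{t:regular}(b) and (c)}

The optimal path of $K^\circ$ is unique. By compactness, when $r$ is small, every path with $\Delta_\xi\le\sigma^2$ passes near $x_*$ and is straight. Every other episode has regret $\gtrsim\sigma^2$. If $\sigma^2\lambda T\lesssim1/\kappa$, then \eqref{eq:master} also charges $\gtrsim\sigma^2$ to each straight episode. Under this condition, $\max_\xi R_T(K_\xi)\gtrsim T\sigma^2$.

For (b), take $\lambda=r^{2/3}$ and $r=T^{-1/(4s)}$. Then $\kappa\asymp\sigma^2\lambda=r^{2s}=T^{-1/2}$, and $T\sigma^2=T^{1/2+1/(6s)}$.

For (c), take $\lambda=r=T^{-1/(4s+2)}$. A path that is optimal for a model with values in $[1/M',M']$ spends time at most $(M')^2\operatorname{diam}(c)$ in $c$. Otherwise the segment from its first entry to its last exit would improve it. For large $C_0$, we may therefore use $\kappa\asymp\sigma^2\lambda=r^{2s+1}=T^{-1/2}$. Now $T\sigma^2=T^{1/2+1/(4s+2)}$. \qed

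\subsection{Proof of Theorem \ref{t:worst}(b)}

Take $K^\circ\equiv1$, so that every radius is optimal, and use the parameters \eqref{eq:par}. For $d\ge3$, use no tiles. For $d=2$, take $\lambda=r^{2/3}$ and $r=\sigma^{3/(3s-1)}$. The two definitions of $\sigma$ then agree, and \eqref{eq:plane} gives $N=r^{-4s-1}$.

Put $\nu=\eps^{1/s}$. For $d=2$ we have $\sigma\ll\nu\le r$. Choose $n\asymp\nu^{1-d}=\eps^2N$ points $y_j$ with $|y_j|_\infty\le w$ on a lattice of spacing $3\nu$. Let $\chi\ge0$ be a smooth bump supported in $(-1,1)^d$ and equal to $1$ near zero. Define the \emph{trenches} and the alternative intensities by
\[
G_j=\mu\eps\,\chi\bigl(t/w,(y-y_j)/\nu\bigr),\qquad K_{\xi,j}=K_\xi-G_j .
\]
These intensities lie in $\Kc$ for small $\mu$. The $K_\xi$-optimal path entering the box at $y_j$ stays within $o(\nu)$ of that coordinate. Hence $u_{K_{\xi,j}}(x_0)\le1-c_0\eps$ for some $c_0>0$.

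Call a path \emph{$j$-good} if its gap under $K_{\xi,j}$ is below $c_0\eps/2$. Such a path has bounded duration and $\int_\gamma G_j\ge c_0\eps/2$. The trenches are disjoint, so any path is $j$-good for only $O(1)$ indices. Even with exact capture times, the one-episode KL divergence from $K_\xi$ to $K_{\xi,j}$ is at most
\[
k_j(\gamma)=C\int e^{-\tau/M}G_j(\gamma(\tau))^2\,d\tau,\qquad\text{and}\qquad\sum_jk_j(\gamma)\le C'\mu^2\eps^2.
\]

\textbf{Most trenches must be inspected.} Suppose the regret is at most $c_*\eps T$ on all these intensities, where $c_*$ is small. Fix $\xi$. Let $\mathcal A_j$ be the event that at least half of the paths are $j$-good, and put $I_j=\sum_ik_j(\gamma_i)$. Markov's inequality gives $\Prob_{\xi,j}(\mathcal A_j)\ge0.9$. On the other hand, $\sum_j\Prob_\xi(\mathcal A_j)=O(1)$, so $\Prob_\xi(\mathcal A_j)\le0.1$ for all but $O(1)$ indices. For those indices,
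\begin{equation}\label{eq:inspect}
\Prob_\xi(I_j\ge0.01)\ge1/2 .
\end{equation}
Indeed, otherwise $\mathcal A_j^c\cap\{I_j<0.01\}$ has $\Prob_\xi$-probability at least $0.4$. This event is determined by the transcript stopped just before the feedback of the episode in which $I_j$ reaches $0.01$. That transcript has KL divergence at most $0.01$. By Pinsker's inequality, the event has $\Prob_{\xi,j}$-probability above $0.3$, a contradiction.

For $d\ge3$, summing \eqref{eq:inspect} gives $n\le C''\mu^2\eps^2T$ for large $T$. But $n\asymp\eps^2T$, and none of these constants depends on $\mu$. A small $\mu$ gives a contradiction.

\textbf{In the plane, inspection is expensive.} Let $d=2$. Under $K_\xi$, the expected number of episodes with gap above $\sigma^2$ is $O(c_*\eps T/\sigma^2)=O(c_*N)$. Their expected contribution to $\sum_jI_j$ is $O(c_*n)$. By \eqref{eq:inspect}, if $c_*$ is small, then in expectation at least $n/4$ of the sums $I_j$ receive $0.005$ or more from the remaining episodes.

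Each remaining episode that contributes is straight, meets only one trench, and contributes $O(\eps^2)$. For every such trench we can therefore mark $\lfloor c_2\eps^{-2}\rfloor$ straight episodes that meet it, where $c_2>0$ is a small constant. The expected number of marked episodes is $\gtrsim n\eps^{-2}\asymp N$.

The marked episodes that meet a given core belong to $O(r/\nu)$ trenches. Their number is thus $O(rN)=O(r^{-4s})$. Since $\sigma^2\lambda r^{-4s}=r^{-2s}\asymp1/\kappa$, the truncation in \eqref{eq:master} loses at most a constant factor on marked episodes. Each of them meets $\gtrsim1/\lambda$ cores, so
\[
\max_\xi R_T(K_\xi)\gtrsim\sigma^2N=\eps T.
\]
The implied constant does not depend on $c_*$, which gives a contradiction for small $c_*$. Hence $\sup_{\Kc}R_T\gtrsim\eps T=T^\alpha$. \qed

\end{document}
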